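# REGRESSION QUANTILES WITH ERRORS-IN-VARIABLES: MINIMAX RATES AS THE RESPONSE NOISE VANISHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the best rate for estimating a conditional quantile at a point depends on the size $\sigma\in[0,1]$ of the regression errors. The covariate is measured with a known ordinary smooth error of order $\beta>3/2$, and the quantile curve has Hölder smoothness $s>1$. The design density is bounded, and locally bounded below, but need not be smooth. The regression errors are bounded, with an unknown regular conditional distribution. Upper and lower bounds match, up to logarithms for exceptional $(s,\beta)$. The rate need not be monotone in $\sigma$: less noise can make the problem harder by a power of $n$. At $\sigma=0$, for integer $\beta$ and $s\ge\lfloor\beta/2\rfloor+1$, the rate is $n^{-s/(2s+\beta)}$ instead of the usual $n^{-s/(2s+2\beta+1)}$.

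*Key words and phrases.* Conditional quantiles, deconvolution, finite mixtures, minimax lower bounds, small noise.

## 1. INTRODUCTION

Consider $n$ independent copies of a real pair $(X,Y)$ and fix $0<p<1$. Writing $q(x)$ for the conditional $p$-quantile of $Y$ given $X=x$, we study the model
$$Y_i=q(X_i)+\sigma U_i,\qquad |U_i|\le1,\quad 0\le\sigma\le1, \tag{1.1}$$
where the law of $U_i$ is unknown and may depend on $X_i$. The data are the pairs $(X_i^e,Y_i)$, with
$$X_i^e=X_i+\eta_i. \tag{1.2}$$
The error $\eta$ is independent of $(X,Y)$. Its characteristic function $\Phi_\eta$ is known and decays like $|t|^{-\beta}$. The target is $q(0)$.

Ioannides & Matzner-Løber (2003) estimate $q$ by inverting a deconvoluting kernel estimator of the conditional distribution function. With two derivatives, their expansion of the mean squared error gives the rate $n^{-2/(2\beta+5)}$. Its variance term is divided by $f^2(q(x)|x)$, the squared conditional density at the quantile, which in (1.1) has order $\sigma^{-2}$. The expansion concerns one fixed distribution, but it suggests that concentrating the responses around the curve should improve the rate.

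This article determines how far that improvement goes. For $\beta>3/2$, a curve of smoothness $s>1$ and a design density that need not be smooth, we find the minimax rate uniformly in $\sigma$, up to logarithms for exceptional $(s,\beta)$. There are three conclusions.

* There is a floor, present even when $Y=q(X)$ exactly. Its exponent comes from an optimisation over the number of nearly coinciding solutions of $q(x)=y$.
* Above the floor there is a polynomial range of $\sigma$ in which the best possible error has order $\sigma$, the width of the whole conditional distribution.
* The risk need not increase with $\sigma$. With the orders of smoothness used by Ioannides and Matzner-Løber, the rate is $n^{-2/(2\beta+5)}$ at $\sigma=1$ and $n^{-1/(2\beta)}$ at $\sigma=n^{-1/(2\beta)}$. The second is slower whenever $\beta>5/2$.

Section 2 reviews earlier work and defines the rates and the estimators. Section 3 contains the assumptions and the results. The proofs are in the Appendix.

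## 2. NOTATIONS

### 2.1. Earlier work

Without measurement error, Chaudhuri (1991) obtained the rate $n^{-s/(2s+1)}$ for local polynomial regression quantiles. With measurement error, Fan & Truong (1993) proved that $n^{-s/(2s+2\beta+1)}$ is optimal for the conditional mean. Schennach (2008), Wei & Carroll (2009) and Wang et al. (2012) treat quantile regression with instruments or in linear models. Huang & Zhou (2020) treat conditional densities. These works keep the response noise fixed. Genovese et al. (2012) deconvolve a law carried by a manifold, but with Gaussian error in every coordinate. We know of no published minimax rate for the present model as $\sigma\to0$.

Several of our tools are borrowed. Deconvolving local polynomial moments is due to Delaigle et al. (2009). Smoothing the quantile criterion before correcting it appears in Wang et al. (2012). The variance factor $b^{1-2\beta}$ below is familiar from the deconvolution of distribution functions (Hall & Lahiri, 2008; Dattner et al., 2016), and our $\chi^2$ computation follows Fan (1991). Matching $2m-2$ moments of $m$ atoms, and separating atoms by interpolating polynomials, are standard for finite mixtures and in super-resolution (Heinrich & Kahn, 2018; Wu & Yang, 2020; Batenkov et al., 2021). Here the atoms are the solutions of $q(x)=y$. They move with $y$, their number is unbounded over the class, and noise blurs them.

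### 2.2. Deconvoluting kernels

For $\varphi\in C_c^\infty(\mathbb R)$, put $\hat\varphi(t)=\int e^{itx}\varphi(x)dx$ and
$$\varphi^*(w)=\frac1{2\pi}\int e^{-itw}\frac{\hat\varphi(t)}{\Phi_\eta(-t)}dt .$$
Then $\mathbb E\varphi^*(x+\eta)=\varphi(x)$. For a function $T(x,y)$ the star acts on $x$, so that $\mathbb ET^*(X^e,Y)=\mathbb ET(X,Y)$.

Let $\chi$ and $K_y$ be the kernels of Assumption (K) below, and let $\bar K(v)=\int_{-\infty}^vK_y$. Put $\varphi_{j,d}(x)=(x/d)^j\chi(x/d)$ and
$$\Psi_{j,d}(y;P)=\mathbb E_P\big[\varphi_{j,d}(X)\mathbf 1_{\{Y\le y\}}\big],\qquad 
\hat\Psi_{j,d}(y)=\frac1n\sum_{i=1}^n\varphi_{j,d}^*(X_i^e)\mathbf 1_{\{Y_i\le y\}} .$$
For $j=0$, $\hat\Psi_{j,d}$ is a rescaled version of the numerator used by Ioannides and Matzner-Løber.

### 2.3. Rates

Let $\Sigma(s,L)$ be the class of functions on $\mathbb R$ whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, the last one being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Throughout, $s>1$, $\rho\ge1$, $\beta>3/2$ and $\ell=\lceil s\rceil-1$. Here $\rho$ is the smoothness of the conditional distribution function of $U$.

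Let $k\ge1$ be the largest integer strictly below $\min\{s,(2\beta+1)/4\}$, and put
$$r=\min(k+1,s),\qquad a=\max(2k,\;2\beta+1-2r),\qquad \delta_0=n^{-s/(2s+a)} .$$
We call $(s,\beta)$ *exceptional* if $2\beta+1=2k+2r$ or $2\beta+1=4r<4s$. Let $\lambda_n=\log n$ in that case and $\lambda_n=1$ otherwise.

For $\sigma>0$, with $\kappa=(2\beta-1)/\rho$, put
$$\delta_1=\Big(\frac{\sigma^2}n\Big)^{\frac1{2+(2\beta+1)/s}},\quad
\delta_2=\Big(\frac{\sigma^{3-2\beta+\kappa}}n\Big)^{\frac1{2+2/s+\kappa}},\quad
\delta_3=\Big(\frac{\sigma^{2-2\beta+\kappa}}n\Big)^{\frac1{2+1/s+\kappa}},$$
$$\delta_*=\max\{\delta_1,\min(\delta_2,\delta_3)\},\qquad \sigma_n=n^{-1/(2\beta-1+2/s)} .$$
Since $(2\beta+1)/s\le2\beta-1+2/s\le2\beta+1/s$, we have $\delta_*<\sigma$ exactly when $\sigma>\sigma_n$. Since $a<2\beta-1$, the ratio $\sigma_n/\delta_0$ is a positive power of $n$.

With an accuracy $\delta\in(0,\sigma]$ we associate two bandwidths and a signal size,
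$$h=\delta^{1/s},\qquad b=\sigma(\delta/\sigma)^{1/\rho}\in[\delta,\sigma],\qquad \zeta=h\delta/\sigma. \tag{2.1}$$
The three quantities
$$n\zeta^2h^{2\beta-1},\qquad n\zeta^2b^{2\beta-1},\qquad n\zeta^2b^{2\beta-1}\sigma/h \tag{2.2}$$
are positive powers of $\delta/\delta_1$, $\delta/\delta_2$ and $\delta/\delta_3$ respectively.

### 2.4. Two estimators

A *candidate* is a pair $(P,g)$, where $g\in\Sigma(s,L)$ and $P$ is a law of $(X,Y)$. We require that $X$ have a density between $1/L$ and $L$ on $[-1,1]$, and that $e(P,g)=\operatorname{ess\,sup}_P|Y-g(X)|\le1$. Let $\mathcal D$ be the set of powers of two in $[\delta_0^{1/s},1]$, and put
$$\Gamma(P)=\max_{d\in\mathcal D}\ \max_{0\le j\le2\ell}\ \max_{y\in\mathbb Z/n}\ d^{\,r+k-1}\big|\hat\Psi_{j,d}(y)-\Psi_{j,d}(y;P)\big| .$$
The first estimator $\hat g$ is the curve of a candidate that minimises, up to $1/n$,
$$\Gamma(P)^{s/(s+k)}+e(P,g). \tag{2.3}$$
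It does not use $\sigma$. As $|Y|\le L+1$, the criterion is a continuous function of finitely many numbers attached to the candidate. The choice can therefore be made measurably from a countable set.

The second estimator is used when $\sigma>\sigma_n$. Take $\delta=\delta_*$ in (2.1). Consider the polynomials $\pi_z(x)=\delta\sum_{j=0}^\ell z_j(x/h)^j$, where $z\in\mathbb Z^{\ell+1}$ and $\delta|z_j|h^{-j}\le L+1$ for all $j$. Put
$$T_{z,j}(x,y)=\varphi_{j,h}(x)\Big[\bar K\Big(\frac{\pi_z(x)-y}b\Big)-p\Big],\qquad 
M_n(z)=\Big(\frac1n\sum_{i=1}^nT^*_{z,j}(X_i^e,Y_i)\Big)_{0\le j\le\ell}.$$
Then $\hat q=\pi_{\hat z}(0)$, where $\hat z$ minimises
$$\zeta^{-1}|M_n(z)|+\sigma^{-1}\max_{[-h,h]}|\pi_z-\hat g|. \tag{2.4}$$

## 3. ORDINARY SMOOTH CASE

### 3.1. Assumptions

**Assumption (A)**

(i) The error $\eta$ is independent of $(X,Y)$.

(ii) $X$ has a density $f_X\le L$, and $f_X\ge1/L$ on $[-1,1]$.

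(iii) Model (1.1) holds with $q\in\Sigma(s,L)$.

(iv) For every $x$, the conditional distribution function $G(\cdot|x)$ of $U$ belongs to $\Sigma(\rho,L)$. It satisfies $G(0|x)=p$ and $|G(u|x)-p|\ge|u|/L$ for $|u|\le1$.

**Assumption (E)** The function $\Phi_\eta$ is continuously differentiable. For some $\beta>3/2$ and all $t$,
$$|\Phi_\eta(t)|\ge c(1+|t|)^{-\beta},\qquad|\Phi_\eta(t)|+|\Phi'_\eta(t)|\le C(1+|t|)^{-\beta}.$$

**Assumption (K)**

(i) $\chi\in C^\infty$ is even, nonincreasing on $[0,\infty)$, equal to 1 on $[-\frac12,\frac12]$ and zero outside $[-1,1]$.

(ii) $K_y\in C^\infty$ is supported in $[-1,1]$ and has integral one. Its moments of orders $1,\dots,\lceil\rho\rceil-1$ vanish.

Assumption (E) holds for Laplace errors, and for Gamma and symmetric Gamma errors of order $\beta>3/2$. It implies that $\eta$ has a bounded continuous density $f_\eta$.

Let $\mathcal P(\sigma)$ be the class of models satisfying (A), and define the minimax risk
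$$R_n(\sigma)=\inf_{\tilde q}\sup_{\mathcal P(\sigma)}\big(\mathbb E|\tilde q-q(0)|^2\big)^{1/2}.$$
Positive constants $c,C$, and those implicit in $\asymp$, may depend on $p,s,\rho,L$, the kernels, the law of $\eta$ and the order of a moment. They never depend on $n$ or $\sigma$. We take $n\ge3$.

### 3.2. Results

The main step is deterministic. Two laws concentrated near different curves are separated by the functions $\Psi_{j,d}$ at some bandwidth $d$. This bandwidth may be much larger than the window on which the curves differ.

**Lemma 3.1 (Separation).** *There are constants $\Lambda\ge2L$ and $c>0$ with the following property. Let $q,g\in\Sigma(s,L)$. Let $P,\tilde P$ be laws under which $X$ has a density between $1/L$ and $L$ on $[-1,1]$. Suppose that $|Y-q(X)|\le\sigma$ under $P$ and $|Y-g(X)|\le\sigma$ under $\tilde P$. Let $h\le1$ be a power of two such that*
$$\max_{|x|\le h/2}|g(x)-q(x)|\ge\Lambda h^s,\qquad\sigma\le h^s/\Lambda .$$
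*Then for some power of two $d\in[h,1]$,*
$$\Delta_d:=\max_{0\le j\le2\ell}\sup_y|\Psi_{j,d}(y;P)-\Psi_{j,d}(y;\tilde P)|\ \ge\ c\,h^{s+k}d^{\,1-r-k}.$$

**Theorem 3.2 (Upper bounds).** *Suppose that (E) and (K) hold, and let $\nu\ge2$.*

*(i) Under (A)(i)–(iii), for $0\le\sigma\le1$,*
$$\Big(\mathbb E\max_{|x|\le\sigma^{1/s}}|\hat g(x)-q(x)|^\nu\Big)^{1/\nu}\le C(\lambda_n\delta_0+\sigma).$$

*(ii) Under (A), for $\sigma_n<\sigma\le1$, we have $(\mathbb E|\hat q-q(0)|^\nu)^{1/\nu}\le C\delta_*$.*

Part (i) uses nothing about the regression errors except their bound.

**Theorem 3.3 (Lower bounds).** *Suppose that (E) holds and that $L$ exceeds a constant depending on $p,s,\rho$ and the law of $\eta$. There is $n_0$ such that, for $n\ge n_0$,*

*(i) $R_n(\sigma)\ge c\,\delta_0/\lambda_n$ for $0\le\sigma\le1$;*

*(ii) $R_n(\sigma)\ge c\min(\sigma,\delta_*)$ for $0<\sigma\le1$.*

Together these give the main result.

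**Theorem 3.4 (Minimax rate).** *Under the conditions of Theorem 3.3, if $(s,\beta)$ is not exceptional, then*
$$R_n(\sigma)\asymp\begin{cases}n^{-s/(2s+a)},&0\le\sigma\le\delta_0,\\ \sigma,&\delta_0\le\sigma\le\sigma_n,\\ \max\{\delta_1,\min(\delta_2,\delta_3)\},&\sigma_n\le\sigma\le1.\end{cases}$$
*For exceptional $(s,\beta)$ the same holds when $\sigma\ge\delta_0\log n$. For smaller $\sigma$ it holds up to a factor $\log n$ in each direction.*

A twice differentiable joint density corresponds to the orders $s=2$ and $\rho=3$. Substitution gives the following cases.

**Corollary 3.5.** *Assume the conditions of Theorem 3.3.*

*(i) If $s=2$ and $\rho=3$, then $R_n(1)\asymp n^{-2/(2\beta+5)}$ and $R_n(n^{-1/(2\beta)})\asymp n^{-1/(2\beta)}$. If also $\beta\ne5/2$, then $R_n(0)\asymp n^{-2/\max(6,\,2\beta+1)}$.*

*(ii) If $s=2$, $\rho=3$ and the errors are Laplace, then $R_n(n^{-\alpha})\asymp n^{-\gamma(\alpha)}$, where*

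| $\alpha$ | $[0,\frac2{23}]$ | $[\frac2{23},\frac18]$ | $[\frac18,\frac14]$ | $[\frac14,\frac13]$ | $[\frac13,\infty)$ |
|---|---|---|---|---|---|
| $\gamma(\alpha)$ | $\frac{2+4\alpha}9$ | $\frac{2-2\alpha}7$ | $\frac14$ | $\alpha$ | $\frac13$ |

*(iii) If $\beta$ is an integer and $s\ge\lfloor\beta/2\rfloor+1$, then $R_n(0)\asymp n^{-s/(2s+\beta)}$.*

**Comments.** On the second interval of the table, reducing the noise increases the risk. For a conditional mean one can add independent centred noise to the responses without changing the target. A quantile has no such invariance.

The exponent $a$ has the following explanation. When $\sigma=0$, the law of $X^e$ given $Y=y$ is a mixture over the solutions of $q(x)=y$. A cluster of $m$ solutions can be moved and reweighted without changing its first $2m-2$ moments, so large clusters are hard to resolve. But a smooth curve with $m$ solutions in a window of width $h$ has height only $O(h^{\min(m,s)})$ there. For large $s$ the two effects balance near $m=(2\beta+1)/4$. In that case $a$ is constant for $\beta$ within $\frac12$ of an even integer, and has slope 2 in between.

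The proof of Theorem 3.3(ii) uses a known design. The proof of Theorem 3.3(i) uses a known law of $U$, but design densities whose derivatives are not uniformly bounded. We therefore do not claim that floor for a uniformly smooth design, nor for monotone curves. The estimators use the constants of the class, and we make no claim about their computational cost.

## 4. APPENDIX

### 4.1. Moments

**Lemma 4.1.** *Let $0<d\le1$ and $\varphi\in C_c^\infty$. Suppose $\|\varphi\|_1\le C$ and $\|\varphi^{(i)}\|_1\le C_id^{1-i}$ for all $i\ge1$. Then $\|\varphi^*\|_2^2\le Cd^{1-2\beta}$ and $\|\varphi^*\|_\infty\le Cd^{-\beta}$.*

*Proof.* Fix an integer $i>\beta+1$. Then $|\hat\varphi(t)|\le C\min(1,|t|^{-1},d^{1-i}|t|^{-i})$. Insert this into the definition of $\varphi^*$ and into Plancherel's identity. ∎

The lemma applies to $\varphi_{j,d}$. Conditioning on $(X,Y)$ gives
$$\mathbb ET^*(X^e,Y)^2\le\|f_\eta\|_\infty\,\mathbb E\|T^*(\cdot,Y)\|_2^2. \tag{4.1}$$
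We use Rosenthal's inequality in the following form. If $\xi_i$ are i.i.d. with $\mathbb E\xi_i^2\le v$ and $|\xi_i|\le B$, their centred average has $L^\nu$ norm at most $C_\nu(\sqrt{v/n}+B/n)$.

### 4.2. Comparison with polynomials

We use four standard facts about polynomials of bounded degree on an interval.

* The maximum modulus is comparable to the mean modulus and to the root mean square. After rescaling to $[-1,1]$, it is also comparable to the largest coefficient.
* The modulus is at least half its maximum on a subinterval of proportional length.
* The maximum modulus of a product is comparable to the product of the maxima.
* For intervals $J\subset B$, $\max_B|\Pi|\le C(|B|/|J|)^{\deg\Pi}\max_J|\Pi|$.

Write $F_1\approx F_2$ if $F_1=\theta F_2$ pointwise with $c\le\theta\le C$. In particular the signs agree.

Call $f\in\Sigma(s,L)$ *tame at scale* $d\le1$ if, for some $1\le m\le k$,
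$$\min_{[-d,d]}|f^{(m)}|\ge d^{\,r-m}\quad\text{and}\quad\max_{[-d,d]}|f^{(m)}|\le2\min_{[-d,d]}|f^{(m)}| .$$
With oscillations taken over $[-d,d]$,
$$\operatorname{osc}f\ge cd^{\,r}\ \text{ if $f$ is tame},\qquad \operatorname{osc}f\le Cd^{\,r}\ \text{ otherwise}. \tag{4.2}$$
The first bound follows by taking an $m$-th finite difference. If $f$ is not tame, then $\max|f^{(m)}|\le d^{r-m}+2\operatorname{osc}f^{(m)}$ for every $1\le m\le k$. Since $\operatorname{osc}f^{(k)}\le Cd^{r-k}$, downward induction on $m$ gives the second bound.

**Lemma 4.2.** *Let $F\in C^m$ on a compact interval, with $0<\tau\le|F^{(m)}|\le2\tau$. Then $F=\theta\Pi$, where $\Pi$ is a polynomial of degree $m$ and $1\le\theta\le2$.*

*Proof.* The case $m=0$ is clear. Let $m\ge1$. If $F(x_0)=0$, write $F(x)=(x-x_0)F_1(x)$ with $F_1(x)=\int_0^1F'(x_0+t(x-x_0))dt$. Then $\tau/m\le|F_1^{(m-1)}|\le2\tau/m$, and induction applies.

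If $F$ has no zero, let $x_0$ minimise $|F|$. By the previous case $F-F(x_0)=\theta_1\Pi_1$. This function never has the sign opposite to $F(x_0)$, so $\Pi=F(x_0)+\Pi_1$ works. ∎

If $f$ is tame at scale $d$, Lemma 4.2 gives $f'=\theta\Pi$ on $[-d,d]$, with $\deg\Pi\le k-1$. Hence $f$ has at most $k$ monotone pieces there, and for intervals $J\subset B\subset[-d,d]$,
$$\int_J|f'|\ge c\,(|J|/|B|)^k\,|B|\max_B|f'|. \tag{4.3}$$

**Lemma 4.3.** *Let $f$ be tame at scale $d$. Every bounded interval $I$ contains a closed interval $I'$, with $|I'|\ge c|I|$, on which the following hold.*

*(a) The solutions of $f(x)=y$ in $[-d,d]$ are continuous monotone functions $x_1(y),\dots,x_N(y)$ of $y\in I'$, with disjoint ranges and $0\le N\le k$. On each range, $\max|f'|\le C\min|f'|$.*

*(b) There is a polynomial $Q$ of degree at most $k-N$, not depending on $y$, such that*
$$f(x)-y\approx Q(x)\prod_{i=1}^N(x-x_i(y)),\qquad|x|\le d,\ y\in I'.$$

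*Proof.* Choose a closed interval $I_1\subset I$, with $|I_1|\ge c|I|$, that avoids the values of $f$ at $\pm d$ and at the zeros of $f'$. Its preimage consists of $N\le k$ disjoint intervals $B_i$, each mapped monotonically onto $I_1$. Let $x_i$ be the inverse maps. By (4.3), $|f'|\le C|I_1|/|B_i|$ on $B_i$.

Write $f'=\theta\Pi$ as above. The part of $B_i$ where $|\Pi|\le|I_1|/(4k|B_i|)$ consists of at most $k$ intervals. Their images have total length at most $|I_1|/(2k)$. Avoiding all these images, we find a closed interval $I_2\subset I_1$ with $|I_2|\ge c|I|$ such that
$$|f'|\asymp|I|/|B_i|\quad\text{on }B_i'=x_i(I_2),\text{ for every }i.$$
Let $I'$ be the middle third of $I_2$. This proves (a).

Fix $y_0\in I'$ and let $y\in I'$. Both $x_i(y)$ and $x_i(y_0)$ lie at distance at least $c|B_i|$ from the ends of $B_i'$. Therefore:

* if $x\notin B_i'$, then $x-x_i(y)\approx x-x_i(y_0)$;
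* if $x\in B_i'$, then $\dfrac{f(x)-y}{x-x_i(y)}\approx\dfrac{f(x)-y_0}{x-x_i(y_0)}$, by the mean value theorem;
* if $x$ lies in no $B_i'$, then $f(x)\notin I_2$, so $f(x)-y\approx f(x)-y_0$.

Multiplying, and extending by continuity at the roots,
$$\frac{f(x)-y}{\prod_i(x-x_i(y))}\approx\frac{f(x)-y_0}{\prod_i(x-x_i(y_0))}.$$
By Lemma 4.2, $f-y_0\approx\Pi_0$ with $\deg\Pi_0\le k$. Take $Q=\Pi_0/\prod_i(x-x_i(y_0))$. ∎

### 4.3. Proof of Lemma 3.1

The constants $c,C$ in this proof do not depend on $\Lambda$, which is taken large. Put $D=|g-q|$.

Consider a function $T(x,y)=\mathbf 1_{\{y_1<y\le y_2\}}\sum_{j\le2\ell}c_j(y)\varphi_{j,d}(x)$. Suppose the $c_j$ are continuous, with maximum modulus and total variation at most $V$ on $[y_1,y_2]$. Integration by parts in $y$ gives
$$|\mathbb E_PT-\mathbb E_{\tilde P}T|\le CV\Delta_d. \tag{4.4}$$
We construct such a $T$ in two cases.

**Case 1: one of the curves is not tame at scale $h$.** By symmetry, let it be $g$. Take $d=h$ and $M=\max_{[-h,h]}D\ge\Lambda h^s$. Let $\bar q,\bar g$ be the Taylor polynomials of degree $\ell$ at 0.

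By (4.2), there is an interval $I=(y_1,y_2]$, centred at $g(0)$ and of length $C(M+h^r)$, such that $|X|\le h$ implies $Y\in I$ under both laws. Put
$$T(x,y)=\chi(x/h)\,(\bar q-\bar g)(x)\,(y-\bar g(x))\,\mathbf 1_{\{y\in I\}} .$$
On $|X|\le h$, the factor $Y-\bar g(X)$ equals $(\bar q-\bar g)(X)+O(M/\Lambda)$ under $P$, and is $O(M/\Lambda)$ under $\tilde P$. Also $\max_{[-h,h]}|\bar q-\bar g|\asymp M$. Hence $\mathbb E_PT-\mathbb E_{\tilde P}T\ge chM^2$. We may take $V=CM(M+h^r)$ in (4.4), so
$$\Delta_h\ge c\,h\frac M{M+h^r}\ge c\,h^{1+s-r}.$$
This is the claim for $d=h$.

**Case 2: both curves are tame at scale $h$.** Let $d$ be the largest power of two in $[h,1]$ at which both are tame. Either $d=1$, or one curve is not tame at scale $2d$. By (4.2) and symmetry we may assume
$$\operatorname{osc}_{[-d,d]}g\le Cd^{\,r},\qquad\Omega:=d\max_{[-d,d]}|q'|\ge cd^{\,r}.$$

*Choice of a branch.* Let $M=\max_x\chi(x/d)D(x)\ge\Lambda h^s$, attained at $x^*$. Suppose $x^*\ge0$; the other case is symmetric. On $[x^*-h/2,x^*]$ we have $\chi(x/d)\ge\chi(x^*/d)$. There $g-q$ differs from its Taylor polynomial at $x^*$ by at most $Ch^s\le CD(x^*)/\Lambda$. So this window contains an interval $J$, with $|J|\asymp h$, on which $q$ is strictly monotone and
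$$\chi(x/d)D(x)\ge M/4 .$$
Let $J_0$ be the middle third of $J$, and let $H$ be the length of $q(J_0)$. By (4.3), and since $k<r\le s$,
$$\max_J|q'|\le CH/h,\qquad H\ge c\,\Omega(h/d)^k\ge c\,h^r(d/h)^{r-k}\ge c\,h^s\log(2d/h). \tag{4.5}$$

*The test function.* Apply Lemma 4.3 to $q$ and the interval $q(J_0)$. Then apply it to $g$ and the resulting interval. This gives $I=[y_1,y_2]\subset q(J_0)$ with $|I|\ge cH$.

Let $x_1(y)$ be the root of $q(x)=y$ in $J_0$. Let $A_y$ be the polynomial of Lemma 4.3(b) for $g$. Let $B_y$ be the polynomial for $q$, with the factor $x-x_1(y)$ removed. Thus
$$A_y(x)\approx g(x)-y,\qquad B_y(x)\approx\frac{q(x)-y}{x-x_1(y)} .$$
Put $T(x,y)=\chi(x/d)A_y(x)B_y(x)\mathbf 1_{\{y_1<y\le y_2\}}$. We bound three contributions to its expectations.

First let $X\notin J$, under either law. One of $|Y-q(X)|$ and $|Y-g(X)|$ is at most $\sigma$, and the other is at most $D(X)+\sigma$. For $Y\in I$ we also have $|X-x_1(Y)|\ge c(h+|X-x^*|)$. By the definition of $M$,
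$$|T|\le \frac{C\sigma M}{h+|X-x^*|}\mathbf 1_{\{|X|\le d\}}.$$
By (4.5), this contributes at most $C\sigma M\log(2d/h)\le CMH/\Lambda$.

Next let $X\in J$, under $\tilde P$. For $Y\in I$ we have $|A_Y(X)|\le C\sigma$ and $|B_Y(X)|\le CH/h$. This contributes at most $C\sigma H\le CMH/\Lambda$.

Finally let $X\in J$, under $P$. Since $D\ge M/4\ge2\sigma$ on $J$, the factor $A_Y(X)$ has the constant sign of $g-q$ on $J$, and $\chi(X/d)|A_Y(X)|\ge cM$. The factor $B_Y(X)$ has constant sign because $q$ is monotone on $J$. So no cancellation occurs.

Let $I^\circ$ be the middle third of $I$. If $X\in x_1(I^\circ)$, then $Y\in(y_1,y_2]$, because $\sigma\le CH/\Lambda$. Moreover $|B_Y(X)|\ge c|q'(X)|$ by Lemma 4.3(a). This contribution therefore has modulus at least
$$cM\int_{x_1(I^\circ)}|q'|\ge cMH .$$
For large $\Lambda$ we conclude that $|\mathbb E_PT-\mathbb E_{\tilde P}T|\ge cMH$.

*Size of the coefficients.* Taylor approximation of $g-q$ gives
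$$\max_{[-d,d]}D\le C\max_{[-d/2,d/2]}D+Cd^{\,s}\le C(M+d^{\,r}).$$
Since $y=q(x_1(y))$, it follows that $|g(x)-y|\le C(M+d^r)$ and $|q(x)-y|\le2\Omega$ for $|x|\le d$ and $y\in I$.

In the variable $u=x/d$, each of $A_y$ and $B_y$ is a fixed polynomial times factors $u-u_i(y)$, where the $u_i$ are monotone with values in $[-1,1]$. By the fact on products, the two fixed polynomials have coefficients $O(M+d^r)$ and $O(\Omega/d)$. The product $A_yB_y$ has degree at most $2k-1\le2\ell$. So (4.4) holds with $V=C(M+d^r)\Omega/d$. Using (4.5) and $h^s\le\min(M,d^r)$,
$$\Delta_d\ge c\,d\,\frac H\Omega\,\frac M{M+d^{\,r}}\ge c\,d\Big(\frac hd\Big)^k\frac{h^s}{d^{\,r}} .\qquad∎$$

### 4.4. Proof of Theorem 3.2

**(i)** Let $P$ be the true law and $h_0=\delta_0^{1/s}$. Symmetrise $\hat\Psi_{j,d}-\Psi_{j,d}$ with random signs, and order the sample by $Y_i$. Lévy's maximal inequality, applied conditionally on the data, bounds the $L^\nu$ norm of the supremum over $y$ by a multiple of that of the full signed average.

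Since $nd\ge1$ for $d\in\mathcal D$, Lemma 4.1, (4.1) and Rosenthal's inequality give
$$\Big(\mathbb E\sup_y|\hat\Psi_{j,d}(y)-\Psi_{j,d}(y;P)|^\nu\Big)^{1/\nu}\le Cn^{-1/2}d^{1/2-\beta}.$$
Now $n^{-1/2}=h_0^{s+a/2}$ and $a/2=k+(\beta+\frac12-r-k)_+$. Therefore
$$(\mathbb E\,\Gamma(P)^\nu)^{1/\nu}\le Cn^{-1/2}\sum_{d\in\mathcal D}d^{\,r+k-\beta-1/2}\le C\lambda_nh_0^{s+k}. \tag{4.6}$$

Put $\vartheta=\Gamma(P)^{s/(s+k)}+\sigma+\delta_0$. The true pair is a candidate, so the value of (2.3) at the selected candidate $(\hat P,\hat g)$ is at most $\vartheta$.

Under $P$ and $\hat P$, round $Y$ up to a multiple of $1/n$. The two rounded laws lie within $2\vartheta$ of their curves. They satisfy $d^{r+k-1}\Delta_d\le2\vartheta^{(s+k)/s}$ for every $d\in\mathcal D$.

Let $h$ be the smallest power of two above $C_1\vartheta^{1/s}$, where $C_1\ge2$ is a large constant. Then $h\ge h_0$ and $2\vartheta\le h^s/\Lambda$. If $h\le1$, the conclusion of Lemma 3.1 fails for every $d$, so
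$$\max_{|x|\le h/2}|\hat g-q|\le\Lambda h^s\le C\vartheta .$$
If $h>1$ the same bound is trivial. Since $h/2\ge\sigma^{1/s}$, (4.6) completes the proof.

**(ii)** Take $\delta=\delta_*<\sigma$ and $h,b,\zeta$ as in (2.1). Rounding the Taylor coefficients of $q$ gives an admissible $z^0$ with $\max_{[-h,h]}|\pi_{z^0}-q|\le C\delta$. Put $t(z)=|z-z^0|$ and $M(z)=\mathbb EM_n(z)$.

*Expectation.* Write $\pi=\pi_z-\pi_{z^0}$. Smoothing $G$ with $K_y$ causes an error $O((b/\sigma)^\rho)=O(\delta/\sigma)$. As $G$ is also Lipschitz, for $|x|\le h$ we get
$$\mathbb E\Big[\bar K\Big(\frac{\pi_z(x)-Y}b\Big)\Big|X=x\Big]=G\Big(\frac{\pi(x)}\sigma\Big|x\Big)+O(\delta/\sigma).$$
In particular $|M(z^0)|\le C\zeta$. For $t=t(z)>0$, (A)(ii) and (A)(iv) give
$$(z-z^0)\cdot M(z)\ge c\int_{-h/2}^{h/2}\frac{|\pi|}\delta\min\Big(\frac{|\pi|}\sigma,1\Big)dx-Ct\zeta\ge c\,ht\min\Big(\frac{t\delta}\sigma,1\Big)-Ct\zeta .$$
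Hence
$$|M(z)|/\zeta\ge c\min\{t(z),\sigma/\delta\}-C. \tag{4.7}$$

*Fluctuations.* We check that $T_{z,j}(\cdot,y)$ satisfies the hypothesis of Lemma 4.1 with $d=\min(h,b)$. In its $i$-th derivative, the term where only $\varphi_{j,h}$ is differentiated has $L^1$ norm $O(h^{1-i})$. The other terms have the form
$$\varphi_{j,h}^{(i_0)}\,b^{-m}\bar K^{(m)}\Big(\frac{\pi_z-y}b\Big)\pi_z^{(i_1)}\cdots\pi_z^{(i_m)},\qquad i_0+\dots+i_m=i,\quad m,i_1,\dots,i_m\ge1 .$$
The derivatives of $\pi_z$ are bounded on $[-1,1]$. If one of $i_1,\dots,i_m$ exceeds 1, the term is bounded by $Cd^{1-i}$. Otherwise it is bounded by $Cd^{1-i}b^{-1}|\bar K^{(m)}((\pi_z-y)/b)\,\pi_z'|$. The integral of this is at most $Cd^{1-i}$, because $\pi_z$ has boundedly many monotone pieces.

If $b<h$ and $|y-\pi_z(0)|>Ch$, then $T_{z,j}(\cdot,y)$ is a bounded multiple of $\varphi_{j,h}$. Also $Y$ has a density bounded by $L/\sigma$. So in all cases (4.1) gives
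$$\mathbb ET_{z,j}^*(X^e,Y)^2\le Cv,\qquad v=h^{1-2\beta}+b^{1-2\beta}\min(1,h/\sigma).$$
By (2.2), $v\le2n\zeta^2$. Since $\zeta\le h$, $\zeta\le\min(1,h/\sigma)$ and $\beta>1$, we have $d^{-\beta}\zeta\le v$. Thus $d^{-\beta}/n\le2\zeta$.

Rosenthal's inequality now bounds every $L^\nu$ norm of $M_n(z)-M(z)$ by $C\zeta$. Summing high moments over $z\in\mathbb Z^{\ell+1}$ shows that
$$Z_1=\max_z\frac{|M_n(z)-M(z)|}{\zeta\,(1+t(z))^{1/2}}$$
has bounded moments of all orders. By part (i), so has $Z_2=\sigma^{-1}\max_{[-h,h]}|\hat g-q|$, because $h\le\sigma^{1/s}$ and $\lambda_n\delta_0\le C\sigma_n$.

*Conclusion.* Put $Z=1+Z_1+Z_2$ and $\hat t=t(\hat z)$. The criterion (2.4) is at most $CZ$ at $z^0$, hence also at $\hat z$. Its second term gives $\hat t\le CZ\sigma/\delta$, so that $\min(\hat t,\sigma/\delta)\ge\hat t/(CZ)$. Its first term and (4.7) then give $\hat t\le CZ^2(1+\hat t)^{1/2}$. Therefore $|\hat q-q(0)|\le C\delta(1+\hat t)\le CZ^4\delta$. ∎

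### 4.5. Proof of Theorem 3.3

We use the two-point bound (Tsybakov, 2009, Theorem 2.2). If two models in $\mathcal P(\sigma)$ have curves $q_0,q_1$, and their laws of $(X^e,Y)$ satisfy $\chi^2\le1/n$, then $R_n(\sigma)\ge c|q_1(0)-q_0(0)|$.

**A bound for $\chi^2$.** Suppose the two laws of $(X,Y)$ differ by $\mu_y(dx)\,dy$, where the signed measures $\mu_y$ have compact support and vanish for $y\notin I$. Suppose also that the first law of $(X^e,Y)$ dominates the density $c/\{H(1+w^2)\}$ on $\mathbb R\times I$. By Plancherel's identity and (E),
$$\chi^2\le CH\int_I\!\int(\mu_y*f_\eta)^2(w)(1+w^2)\,dw\,dy\le CH\int_I\!\int\frac{|\hat\mu_y(t)|^2+|\hat\mu_y'(t)|^2}{(1+|t|)^{2\beta}}\,dt\,dy. \tag{4.8}$$

**A background curve.** Take the design density $f_0(x)=\frac14\min(1,x^{-2})$. Choose $\omega\in(0,1]$ so that $f_\eta\ge c$ on some interval of length $8\omega$. Given $H\le6$ and a function $F$, put
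$$q_0(x)=\chi(x/\omega)F(x)+\{1-\chi(x/\omega)\}H\sin(2\pi x/\omega). \tag{4.9}$$
For every $w$ and every $|y|\le H/2$, the equation $q_0(x)=y$ has a solution with $\omega<|x|\le|w|+C$ and $f_\eta(w-x)\ge c$. At that solution $|q_0'|\le CH$. By a change of variables, the law of $(X^e,q_0(X))$ dominates the density
$$c/\{H(1+w^2)\}\quad\text{on }\mathbb R\times[-H/2,H/2]. \tag{4.10}$$

Finally, fix a smooth distribution function $G_0$ with $G_0(0)=p$. Choose it so that its density is supported in $[-\frac12,\frac12]$ and equals a constant $c_0>0$ on $[-\frac14,\frac14]$.

**(i)** It suffices to treat $\sigma=0$. Indeed, adding $\sigma U$ with $U\sim G_0$ independent of everything else gives models in $\mathcal P(\sigma)$ with the same curves, and cannot increase $\chi^2$.

Let $\Pi(u)=u(u-1)\cdots(u-m+1)$ and let $h$ be small. We use (4.9) with one of two choices:

* $m<s$, $H=h^m$ and $F(x)=H\Pi(x/h)$;
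* $m$ arbitrary but fixed, $H=h^s$ and $F(x)=H\Pi(x/h)\chi(x/(2mh))$.

In both cases $q_0$ has Hölder norm of order $s$ bounded uniformly in $h$, and $q_0(x)=H\Pi(x/h)$ for $|x|\le mh$.

For $|v|\le v_0$, with $v_0\le\frac12$ small, let $u_i(v)$ be the root of $\Pi(u)=v$ near $i-1$. Put $w_i(v)=|u_i'(v)|/4$. The map
$$(u_i,w_i)_{i\le m}\mapsto\Big(\sum_iw_iu_i^j\Big)_{0\le j\le2m-1}$$
is a local diffeomorphism at these points. Up to sign, its Jacobian is $\prod w_i$ times a confluent Vandermonde determinant.

Fix $\psi\in C_c^\infty(-v_0,v_0)$ with $\psi(0)=1$. For small $\theta\ge0$ there are smooth functions $u_i(v,\theta),w_i(v,\theta)$ whose moments of orders $0,\dots,2m-2$ are unchanged, and whose last moment is increased by $\theta\psi(v)$.

Let $Q(u)=u\prod_{i=2}^m(u-i+1)^2$, which is monic of degree $2m-1$. Differentiating $\sum_iw_iQ(u_i)$ in $\theta$ at $v=\theta=0$ gives
$$w_1(0)\,Q'(0)\,\partial_\theta u_1(0,0)=1 .$$
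For small $\theta$, the maps $u_i(\cdot,\theta)$ remain diffeomorphisms and are unchanged near $\pm v_0$. Their inverses define a smooth modification $\Pi_\theta$ of $\Pi$ on the intervals $u_i([-v_0,v_0])$. Each derivative of $\Pi_\theta-\Pi$ is $O(\theta)$, and the last display gives $|\Pi_\theta(0)|\ge c\theta$.

The second model has the curve $q_1(x)=q_0(x)+H(\Pi_\theta-\Pi)(x/h)$. Its design density at the point $hu_i(v,\theta)$ is $w_i(v,\theta)/|\partial_vu_i(v,\theta)|=\frac14+O(\theta)$, and it equals $f_0$ elsewhere. The total mass is one, because the moment of order zero is preserved.

Take $\theta=\theta_0h^s/H$, with $\theta_0$ a small constant. For large $L$ both models lie in $\mathcal P(0)$, and $|q_1(0)-q_0(0)|\ge c\theta_0h^s$.

With $v=y/H$ we have $\hat\mu_y(t)=(h/H)E_v(ht)$, where
$$E_v(\xi)=\sum_{l=1}^m\big\{w_l(v,\theta)e^{i\xi u_l(v,\theta)}-w_l(v)e^{i\xi u_l(v)}\big\}.$$
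This function and each of its derivatives are $O(\theta(1+|\xi|))$, and it vanishes to order $2m-1$ at zero. So, with $\tau=h(1+|t|)$,
$$|\hat\mu_y(t)|+|\hat\mu_y'(t)|\le C\theta\,(h/H)\min(\tau^{2m-1},\tau).$$
By (4.8) and (4.10),
$$\chi^2\le C\theta_0^2\,\frac{h^{2s+2\beta+1}}{H^2}\int_h^\infty\min(\tau^{4m-2},\tau^2)\,\tau^{-2\beta}d\tau .$$
The integral converges at infinity because $\beta>3/2$. We now choose $m$ and $H$.

* Take $m=k$ and $H=h^k$. Since $4k<2\beta+1$, we get $\chi^2\le C\theta_0^2h^{2s+2k}$.
* If $r=s$, take $H=h^s$ and $4m>2\beta+1$. Then $\chi^2\le C\theta_0^2h^{2s+2\beta+1-2r}$.
* If $r<s$, take $m=r=k+1$ and $H=h^r$. The definition of $k$ gives $4m\ge2\beta+1$. We obtain the same bound as in the previous case, with an extra factor $\log(1/h)$ when equality holds.

Use the construction whose exponent is $2s+a$, with $h=(n\lambda_n)^{-1/(2s+a)}$. Then $\chi^2\le1/n$ for small $\theta_0$, and $h^s\ge\delta_0/\lambda_n$.

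**(ii)** Both models now have the design $f_0$. In the first, $Y=q_0(X)+\sigma U$, with $U\sim G_0$ independent of $X$. We use two settings, both with $h=\delta^{1/s}$.

* *Flat curve.* Take $\delta=\min(\sigma,\delta_1)$ and $q_0=0$. In place of the value in (2.1), take $b=\sigma$. Put $d=h$ and $H=\sigma$.
* *Sloping curve.* Take $\delta=\min(\sigma,\delta_2,\delta_3)$, with $b$ as in (2.1). Put $d=b$ and $H=6\max(h,\sigma)$, and define $q_0$ by (4.9) with $F(x)=x$.

In the second setting we may assume $b\le h$. Otherwise (2.2) gives $\delta\le\delta_1$, and the first setting suffices. By (2.2), $\delta\to0$ uniformly in $\sigma$ in both settings, so $h\le\omega/2$ for large $n$.

Fix an integer $m>\beta$. Add to the conditional distribution function $G_0((y-q_0(x))/\sigma)$ the term
$$\theta_0\frac\delta\sigma\,d^{\,m}\partial_x^m\Big[\phi\Big(\frac xh\Big)\psi\Big(\frac{y-q_0(x)}b\Big)\Big]=:\theta_0\frac\delta\sigma\,S\Big(\frac xh,\frac{y-q_0(x)}b\Big).$$
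Here $\phi$ and $\psi$ are smooth and supported in $[-1,1]$ and $[-\frac14,\frac14]$. In the flat setting, choose them with $\phi^{(m)}(0)\psi(0)=1$. In the sloping setting, choose $\phi=\chi$ and $(-1)^m\psi^{(m)}(0)=1$. Then $S(0,0)=1$, and each derivative of $S$ is bounded uniformly in $n$ and $\sigma$.

In the variable $(y-q_0(x))/\sigma$, the added term has derivative $O(\theta_0\delta/b)=O(\theta_0)$. Its Hölder norm of order $\rho$ is $O(\theta_0(\delta/\sigma)(\sigma/b)^\rho)=O(\theta_0)$. So for small $\theta_0$ we obtain a distribution function with the same support.

Its $p$-quantile is $q_1(x)=q_0(x)+\theta_0\delta V(x/h)$, where
$$c_0V(u)+S\big(u,\theta_0(\delta/b)V(u)\big)=0 .$$
By the implicit function theorem, $V$ has uniformly bounded derivatives, vanishes outside $[-1,1]$, and satisfies $V(0)=-1/c_0+O(\theta_0)$. The new error $(Y-q_1(X))/\sigma$ is bounded by 1 and has conditional density at least $c_0/2$ on $[-\frac18,\frac18]$. Thus both models lie in $\mathcal P(\sigma)$ for large $L$, and $|q_1(0)-q_0(0)|\ge c\theta_0\delta$.

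The measure $\mu_y$ has density
$$\frac{\theta_0\delta}{4\sigma b}\,d^{\,m}\partial_x^m\Big[\phi\Big(\frac xh\Big)\psi'\Big(\frac{y-q_0(x)}b\Big)\Big].$$
The bracket is supported in an interval of length at most $2d$ inside $[-1,1]$, and its $j$-th derivative is $O(d^{-j})$. With $\tau=d(1+|t|)$, this gives
$$|\hat\mu_y(t)|+|\hat\mu_y'(t)|\le C\frac{\theta_0\delta d}{\sigma b}\min(\tau^m,\tau^{-1}).$$

Take $I=[-\sigma/4,\sigma/4]$ in the flat setting and $I=[-2h,2h]$ in the sloping one. In the flat setting, the domination needed for (4.8) holds because $(f_0*f_\eta)(w)\ge c/(1+w^2)$. In the sloping setting it follows from (4.10), because $|y-\sigma U|\le H/2$ for $y\in I$. Hence
$$\chi^2\le C\theta_0^2\,H|I|\Big(\frac\delta{\sigma b}\Big)^2d^{\,2\beta+1}\le C\theta_0^2\times\begin{cases}\zeta^2h^{2\beta-1}&\text{(flat)},\\ \zeta^2b^{2\beta-1}\max(1,\sigma/h)&\text{(sloping)}.\end{cases}$$
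By (2.2), both bounds are at most $1/n$ for small $\theta_0$. The larger of the two values of $\delta$ is $\min(\sigma,\delta_*)$, which proves the claim. ∎
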